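# The Cost of Sophistication in Long Chasing Contests

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a present-biased leader benefits from knowing his bias when he needs $m$ breakthroughs before a deadline. Without a rival and with a late enough deadline, a naive leader is strictly better off than a sophisticated one whenever $m\ge 6$ and the latter earns a positive payoff. The number six cannot be lowered. We then add an equally productive, time-consistent chaser whose only decision is when to exit for good. Progress is public and the prize is proportional to $m$. If the leader's head start and spare time are both at least $13\sqrt{m\ln m}$, then in every equilibrium his payoff is determined, up to $O(\sqrt{m\ln m})$, by the bias he *believes* he has. His true bias enters only the remainder, whose order is sharp. When the prize per breakthrough exceeds its expected cost, a naive leader wins with probability tending to one as $m$ grows, whereas a leader with any fixed positive perceived bias fails with probability bounded away from zero.

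## 1 Introduction

A contestant who is far ahead can afford to rest, and a present-biased one will do so. Chen and Liu (2025) study this situation in their *chasing contest*, where a leader with instantaneous-gratification preferences races a time-consistent chaser against a deadline. Their leader needs one breakthrough. They report that it is then immaterial whether he understands his bias: the naive and the sophisticated leader behave identically.

Leads, however, are often held long before the finish. A firm may be several prototypes ahead of an entrant and still have many to build. This paper asks: *when many breakthroughs remain, is the leader harmed by his present bias, or by his knowledge of it?*

One might expect the naive leader to fare worse, since he repeats his mistake at every stage. We find the opposite. A leader works when his next breakthrough is valuable enough. A sophisticated leader expects his later selves to waste much of the time that he saves for them, so he places little value on being ahead of schedule. A naive leader expects the saved time to be used well, and he keeps a larger margin of safety. When the project is long, his optimism turns out to be almost correct.

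### 1.1 Main Findings

Let $v$ be the prize and $c$ the expected effort cost of a breakthrough. Let $\beta<1$ be the leader's present-bias factor, and let $\hat\beta\in[\beta,1]$ be the factor that he attributes to his future selves. Put $\gamma=c/\beta-c$. An unbiased agent with no rival and unlimited time would earn $v-mc$. We measure losses from this benchmark.

We begin without the chaser. With a late enough deadline and $v>mc/\beta$, the sophisticated leader loses exactly $m\gamma$ (Proposition 1). Under the same conditions, the naive leader loses strictly less whenever $m\ge6$. This ranking can fail for every smaller $m$ (Proposition 2).

Our main result concerns the public chasing contest with irreversible exit by the chaser and a prize $v=\nu m$, where $\nu>c$ is fixed. If the head start and the spare time are at least $13\sqrt{m\ln m}$, the leader's actual payoff in every equilibrium is

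$$\left(v-\frac{mc}{\hat\beta}\right)^+-O\!\left(\sqrt{m\ln m}\right)$$

(Proposition 3). The true factor $\beta$ is absent from the leading term. A severely biased leader who thinks himself unbiased therefore earns more, for large $m$, than a mildly biased leader who knows himself. Corollaries 1 and 2 draw the consequences for winning probabilities and for the chaser.

Proposition 4 identifies the remainder for a naive leader without a rival: his loss is asymptotic to $\gamma\sqrt{m\ln m}$. He also starts earlier than a sophisticated leader does. Finally, Proposition 5 shows that the chaser's speed matters. A rival committed to a sufficiently slow pace overtakes a naive leader without waking him, provided that the deadline is distant.

### 1.2 Related Literature

The contest and the leader's incentive condition come from Chen and Liu (2025), and the preferences from Harris and Laibson (2013). Chen and Liu's Lemma 2 solves the one-person contest with one breakthrough, and their Proposition B.5 states the equivalence of naivety and sophistication mentioned above. Their Appendices B.4 and B.5.2 treat one agent who needs two breakthroughs. There they show that the naive agent gives up sooner, and they leave the starting times unranked. They do not compare the two agents' welfare or consider longer projects. Multistage Poisson races and projects with time-consistent agents are studied by Harris and Vickers (1987) and Green and Taylor (2016), among others.

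The comparison of naive and sophisticated agents follows O'Donoghue and Rabin (1999), who show that a sophisticate never performs a one-time task later than a naif. Partial naivety is due to O'Donoghue and Rabin (2001), and O'Donoghue and Rabin (2008) study procrastination on multistage projects. It is known that sophistication *can* be harmful. Herweg and Müller (2011) show that awareness need not improve performance, and Cerrone and Lades (2017) report an experiment in which sophisticated subjects act later.

The closest quantitative results concern deterministic task graphs. There a naive agent's cost can be exponentially larger than the optimum (Kleinberg and Oren, 2014). Kleinberg, Oren and Raghavan (2016, Theorem 2.1 and Claim 2.2) prove that a sophisticate pays at most $1/\beta$ times the optimum. They also construct graphs on which a naif does better by almost that factor. The lower bound in our Lemma 2 is a stochastic counterpart of their first result. Our comparisons need no specially chosen costs or routes. With identical stages of random duration, the sophisticate attains the worst-case bound exactly, the naif is asymptotically efficient, and a partially naive agent asymptotically pays the bound for his perceived bias. Saraf, Karlin and Morgenstern (2020) show that competition can mitigate the bias of naive agents on task graphs.

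Section 2 sets out the model. Sections 3 and 4 treat the contest without and with the chaser. Section 5 compares starting times and losses, Section 6 discusses the assumptions, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 The Model

A *leader* (he) needs $m$ breakthroughs and a *chaser* (she) needs $n$. The first to finish by the deadline $T$ receives $v>0$. Both are risk neutral, there is no exponential discounting, and breakthroughs and exit are public. We normalize the arrival rate of breakthroughs to one.

At each instant the leader chooses effort $a\in[0,1]$, pays flow cost $ca$ with $c>0$, and obtains a breakthrough at rate $a$. He may pause and resume freely. The chaser works from time zero, with flow cost $c$ and arrival rate one, until she exits irreversibly. She chooses her exit rate $q\in[0,\rho]$. The finite bound $\rho$ ensures existence, and none of our estimates depends on it.

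These timing conventions differ from those of Chen and Liu's main model, in which each contestant picks one starting and one stopping time. Pauses between stages do occur in their two-breakthrough extension.

A state is $(k,j,s)$. Here $k$ and $j$ are the breakthroughs still needed by the leader and the chaser, and $s$ is the *remaining* time. We write $j=\infty$ after the chaser's exit. The game that starts with $j=\infty$ is the *one-person contest*. Strategies are measurable functions of the state.

For a function $F$ of the state, define

$$\Delta F=F(k-1,j,s)-F(k,j,s),$$

$$\mathcal C_qF=F(k,j-1,s)-F(k,j,s)+q\,[F(k,\infty,s)-F(k,j,s)],$$

with $\mathcal C_qF=0$ if $j=\infty$.

The leader weights everything after the present instant by $\beta\in(0,1)$. He believes that his future selves will use $\hat\beta\in[\beta,1]$. He is *sophisticated* if $\hat\beta=\beta$ and *naive* if $\hat\beta=1$. Write

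$$\gamma=\frac c\beta-c,\qquad \hat\gamma=\frac c{\hat\beta}-c .$$

Let $a$ be his actual strategy and $\hat a$ the strategy that he expects to follow. His expected prize net of costs is $W$ under $(\hat a,q)$ and $U$ under $(a,q)$. We call these his *perceived* and *actual* payoffs. The chaser's payoff under $(a,q)$ is $Y$. These functions are absolutely continuous in $s$ and satisfy, almost everywhere,

$$
\begin{aligned}
\partial_sW&=\hat a\,(\Delta W-c)+\mathcal C_qW,\\
\partial_sU&=a\,(\Delta U-c)+\mathcal C_qU,\\
\partial_sY&=a\,\Delta Y+\mathcal C_qY-c\qquad(j<\infty).
\end{aligned}\tag{1}
$$

At terminal states the winner's payoff is $v$ and all other payoffs are zero. Also $Y=0$ when $j=\infty$.

**Definition 1.** *An equilibrium is a triple $(a,\hat a,q)$ such that, at every nonterminal state,*

$$\hat a\in\arg\max_{\alpha\in[0,1]}\alpha(\hat\beta\Delta W-c),\qquad a\in\arg\max_{\alpha\in[0,1]}\alpha(\beta\Delta W-c),\qquad q\in\arg\max_{r\in[0,\rho]}(-rY),$$

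*and $a=\hat a$ if $\hat\beta=\beta$.*

As in Chen and Liu's naivety-based equilibrium, the chaser responds to the leader's actual strategy. The leader knows her strategy and can be mistaken only about his own. We measure his welfare by $U$. Since the present has zero duration, every self ranks continuation plays by this criterion.

**Lemma 1.** *An equilibrium exists.*

We realize the game on two independent unit Poisson processes with arrival times $(\Gamma_i)$ and $(\Gamma_i')$. The leader's $i$th breakthrough arrives when his cumulative effort reaches $\Gamma_i$. The chaser's arrives at time $\Gamma_i'$ if she is still active. Set $\Gamma'_\infty=\infty$, and let

$$g_k(s)=\frac{s^{k-1}e^{-s}}{(k-1)!}$$

be the density of $\Gamma_k$.

## 3 One-Person Contest

We first record two facts that hold with or without the chaser.

**Lemma 2.** *In every equilibrium and at every nonterminal state,*

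$$0\le W(k,j,s)\le W(k,\infty,s)\le\left(v-\frac{kc}{\hat\beta}\right)^+,\tag{2}$$

$$W(k,j,s)\ge v\Pr\big(\Gamma_k<\min\{s,\Gamma_j'\}\big)-\frac{kc}{\hat\beta}.\tag{3}$$

A leader with a comfortable position thus expects each remaining breakthrough to cost him about $c/\hat\beta$. Further time or a longer lead cannot lift him above (2), because he expects to spend it on rest.

**Lemma 3.** *Let $\omega=(\hat a-a)(\Delta W-c)$. In every equilibrium $0\le\omega\le\gamma(1-a)$. From any state,*

$$W-U=\mathbb E\int\omega_t\,dt,\tag{4}$$

*where the integral runs over actual play until the contest ends.*

Unanticipated shirking therefore costs at most $\gamma$ per unit of time. If it cost more, the current self would work.

### 3.1 The Sophisticated Leader

**Proposition 1.** *Consider the one-person contest with a sophisticated leader.*

*(i) His payoff is at most $(v-mc/\beta)^+$ for every $T$, with equality if $T\ge m+\sqrt{v/\gamma}$.*

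*(ii) If $v>mc/\beta$, then with $k$ breakthroughs left he shirks at almost every $s>k+\sqrt{v/\gamma}$.*

At each stage he waits until a further $\gamma$ of value has been lost. He does so in addition to the losses that he foresees at later stages. These losses add up to $m\gamma$.

### 3.2 The Naive Leader

For a naive leader, $V_k(s):=W(k,\infty,s)$ is the value of a time-consistent agent. It solves

$$V_k'=(V_{k-1}-V_k-c)^+,\qquad V_k(0)=0,\qquad V_0\equiv v.\tag{5}$$

**Lemma 4.** *Suppose $v>mc$. For each $1\le k\le m$, the function $V_k'$ is log-concave. The naive leader works when $V_k'(s)>\gamma$ and shirks when $V_k'(s)<\gamma$.*

Each stage thus has a single, possibly empty, working window $[\underline s_k,\bar s_k]$. The leader starts when the remaining time falls to $\bar s_k$ and gives up when it falls to $\underline s_k$. This extends Chen and Liu's start-then-stop structure to any number of stages.

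**Proposition 2.** *Consider the one-person contest.*

*(i) Let $m\ge6$ and $v>mc/\beta$. Suppose that $T\ge m$ and $v\,g_m(T)\le\gamma$. Then the naive leader's actual payoff is strictly greater than $v-mc/\beta$. It therefore exceeds the sophisticated leader's payoff under any deadline.*

*(ii) For each $m\in\{2,3,4,5\}$, there are parameters with $v>mc/\beta$ under which the naive leader never works, whatever the deadline.*

For $m=1$ the two leaders behave identically, so six is the exact threshold.

The naive leader's mistake helps him at the start of each window, because he does not write off the losses of later stages in advance. It hurts him at the end, because he abandons the project sooner than he had planned. Beyond one stage, the value that he can lose by staying idle outside a window is governed by the dispersion of the completion time, which grows only like $\sqrt k$. Indeed, six is the first $k\ge2$ for which $1/\max g_k<k$.

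## 4 Public Chasing Contest

We now restore the chaser and let the project grow.

**Assumption 1.** *The parameters $c$, $\beta$ and $\nu>c$ are fixed, and $v=\nu m$.*

**Assumption 2.** *$\min\{n,T\}\ge m+13\sqrt{m\ln m}$.*

Assumption 2 allows the head start and the spare time to be vanishing fractions of the project. It also allows $n=\infty$.

**Proposition 3.** *Under Assumption 1, there are constants $C$ and $m_0$, depending only on $(c,\beta,\nu)$, with the following property. For all $m\ge m_0$, all $n,T,\rho$, all $\hat\beta\in[\beta,1]$, and every equilibrium:*

*(i) $0\le W-U\le C\sqrt{m\ln m}$ at every state.*

*(ii) If Assumption 2 holds, then*

$$\left(v-\frac{mc}{\hat\beta}\right)^+-C\sqrt{m\ln m}\;\le\; U(m,n,T)\;\le\;\left(v-\frac{mc}{\hat\beta}\right)^+ .$$

In a long contest, the leader's forecast of his payoff is thus accurate to first order, for every $\hat\beta\in[\beta,1]$.

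To see why, define his *slack* as $\min\{s,j\}-k$. When the slack is large, shirking does almost no harm. When it is very negative, he has nothing left to lose: either time is too short, or the chaser is so far ahead that she will not exit. Unanticipated shirking matters only in a band of width $O(\sqrt{m\ln m})$. Shirking uses up slack at unit rate, and working does not restore it on average. He can therefore shirk inside the band for only $O(\sqrt{m\ln m})$ units of time in expectation. By Lemma 3, each unit costs at most $\gamma$.

**Corollary 1.** *Under Assumptions 1 and 2, in every equilibrium:*

*(i) A naive leader wins with probability $1-O(\sqrt{\ln m/m})$.*

*(ii) A leader with $\hat\beta<1$ fails to win with probability at least $\min\{\hat\gamma,\nu-c\}/\nu$.*

For example, take $\beta=1/2$ and a prize equal to four times the leader's expected cost of completion. The sophisticated leader fails at least a quarter of the time, however large his lead. The naive leader's failure probability tends to zero.

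The next result shows that the chaser can collect what the leader expects to waste. It needs neither Assumption 1 nor Assumption 2.

**Corollary 2.** *Suppose $v\ge mc/\hat\beta$ and $n<\infty$. In every equilibrium,*

$$Y(m,n,T)\ge m\hat\gamma-nc-v\Pr(\Gamma_n'>T).$$

Suppose that the chaser needs twice as many breakthroughs as the leader, as in the original contest. Let $T=3m$ and $v=\nu m$ with $\nu>c/\hat\beta$. If $\hat\beta<1/3$, her payoff grows linearly in $m$, so her winning probability stays bounded away from zero. Against a naive leader with the same true bias, her winning probability tends to zero.

## 5 Comparison

The one-person contest shows that the order of the remainder in Proposition 3 cannot be improved.

**Proposition 4.** *Consider the one-person contest with a naive leader, under Assumptions 1 and 2. As $m\to\infty$:*

*(i) He starts when the remaining time is $\bar s_m=m+(1+o(1))\sqrt{m\ln m}$.*

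*(ii) His actual payoff is $v-mc-(1+o(1))\,\gamma\sqrt{m\ln m}$.*

*(iii) He fails with probability $\Theta(\sqrt{\ln m/m})$.*

Table 1 sets these results beside Proposition 1 and Corollary 1.

| | Sophisticated | Naive |
|---|---|---|
| Spare time $s-m$ when work begins | at most $\sqrt{\nu m/\gamma}$ | $\sim\sqrt{m\ln m}$ |
| Loss relative to $v-mc$ | $\gamma m$ | $\sim\gamma\sqrt{m\ln m}$ |
| Failure probability | at least $\gamma/\nu$ | $\Theta(\sqrt{\ln m/m})$ |

Table 1: The one-person contest under Assumptions 1 and 2, with $\nu>c/\beta$ and $m\to\infty$.

In a long project the naive leader is therefore the first to start. The two starting dates differ by a vanishing fraction of the project's length. The difference is nevertheless many standard deviations of the completion time, which is why it has a first-order effect on payoffs.

## 6 Discussions

The naive leader does well because danger approaches quickly. He tolerates any erosion of his prospects that is slower than $\gamma$ per unit of time. A rival who can commit to moving slowly exploits this tolerance.

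**Proposition 5.** *Fix $m$ and a finite $n$. Replace the chaser by a rival who never exits and whose arrival rate is $\mu$, with $0<\mu<\min\{1,\gamma/v\}$.*

*(i) As $T\to\infty$, the probability that a naive leader ever works tends to zero.*

*(ii) A sophisticated leader earns at least $v\Pr(\Gamma_m<\min\{T,\Gamma_n'\})-mc/\beta$.*

If $v>mc/\beta$, the head start is long and the deadline is distant, the welfare ranking is thus reversed. Sophistication protects the leader against a slowly approaching threat.

Three questions remain open. First, we do not know whether slow overtaking can arise in equilibrium when an equally productive chaser may pause but cannot commit. Second, our proof uses public progress, so it does not cover the hidden chasing contest. Third, for $\hat\beta<1$ we determine the leader's payoff to first order but only bound his winning probability.

## 7 Conclusion

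The equivalence between naive and sophisticated leaders is special to a single remaining breakthrough. Without a rival and with a late deadline, six breakthroughs suffice for naivety to be strictly better whenever the sophisticated leader finds the project worthwhile. In long public contests with a sufficient lead, sufficient spare time and irreversible exit by the chaser, the leader's first-order loss is the one that he expects to incur. His true bias affects only a lower-order term.

## Appendix A Proofs

We use the following notation and facts throughout.

- If $F$ is absolutely continuous in $s$, its *drift* under a strategy pair $(\alpha,r)$ is $-\partial_sF+\alpha\Delta F+\mathcal C_rF$. By Dynkin's formula, $F$ minus the integral of its drift is a martingale until the contest ends.

- Put $H=\hat a(\Delta W-c)$. By Definition 1, $H=0$ if $\Delta W-c<\hat\gamma$, and $H=\Delta W-c$ if $\Delta W-c>\hat\gamma$. At equality, $H\in[0,\hat\gamma]$. Hence
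$$H\ge\max\{0,\ \Delta W-c/\hat\beta\},\tag{A.1}$$
and a strictly smaller value of $\Delta W$ gives a weakly smaller value of $H$.

- Under any strategy pair, let $P$ be the leader's winning probability and $N$ his number of breakthroughs. Let $\Lambda$ be $v-mc$ minus his payoff. His expected effort equals $\mathbb EN$, so $\Lambda=v(1-P)-c\,\mathbb E[m-N]$. Therefore
$$(v-mc)(1-P)\le\Lambda\le v(1-P).\tag{A.2}$$

### A.1 Proof of Lemma 1

Collect the values of $W$, $U$ and $Y$ at all nonterminal pairs $(k,j)$ into a finite vector $x(s)$. Given $x$, the controls allowed by Definition 1 form a nonempty compact convex set, and this correspondence has a closed graph. The right-hand side of (1) is continuous, affine in the controls, and of linear growth in $x$.

Thus (1) is a differential inclusion $x'\in\Phi(x)$, where $\Phi$ is upper semicontinuous with nonempty compact convex values and linear growth. Such an inclusion has an absolutely continuous solution on $[0,T]$ from any initial value (Aubin and Cellina, 1984, Chapter 2). Filippov's selection lemma supplies measurable admissible controls that generate this solution. For given controls, (1) is linear, and its unique solution consists of the associated payoffs. ∎

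### A.2 Proof of Lemma 2

Under $(\alpha,q)$, the drift of $W$ is $\alpha\Delta W-H$. For $\alpha\equiv0$ it is nonpositive, which gives $W\ge0$.

For $\alpha\equiv1$ the drift is at most $c/\hat\beta$, by (A.1). Under full effort the contest lasts at most $\Gamma_k$, which has mean $k$. The leader wins whenever $\Gamma_k<\min\{s,\Gamma_j'\}$. This gives (3).

We prove the last inequality in (2) by induction on $k$. It holds for $k=0$. Wherever $W(k,\infty,s)>(v-kc/\hat\beta)^+$, the induction hypothesis gives $\Delta W<c/\hat\beta$, so that $\partial_sW=0$. Since $W(k,\infty,0)=0$, the bound is never exceeded.

For the middle inequality, induct on $k+j$. The cases $k=0$ and $j=0$ are immediate. Suppose that $W(k,j,s)>W(k,\infty,s)$. By the induction hypothesis, $\Delta W(k,j,s)<\Delta W(k,\infty,s)$, and hence $H(k,j,s)\le H(k,\infty,s)$. Moreover,

$$W(k,j-1,s)\le W(k,\infty,s)<W(k,j,s),$$

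so $\mathcal C_qW(k,j,s)\le0$. The difference $W(k,j,\cdot)-W(k,\infty,\cdot)$ therefore has a nonpositive derivative almost everywhere that it is positive. It starts at zero, so it is never positive. ∎

### A.3 Proof of Lemma 3

If $\hat\beta=\beta$, then $\omega=0$. Otherwise, $a>0$ implies $\Delta W-c\ge\gamma>\hat\gamma$ and hence $\hat a=1$. So $\hat a\ge a$ always. If $\hat a>a$, then $\hat a>0$ and $a<1$, which gives $0\le\Delta W-c\le\gamma$. The bounds on $\omega$ follow.

Under $(a,q)$, the drift of $W$ is

$$a\Delta W-H=ca-\omega,\tag{A.3}$$

and the drift of $U$ is $ca$. The two functions agree at terminal states, which proves (4). ∎

### A.4 Proof of Proposition 1

Here $U=W$. Lemma 2 gives the upper bound and settles the case $v\le mc/\beta$.

Suppose $v>mc/\beta$, and define

$$D_k(s)=v-\frac{kc}\beta-W(k,\infty,s)\ge0,\qquad \psi_k(s)=\gamma\Big[\big(k+\sqrt{v/\gamma}-s\big)^+\Big]^2 .$$

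We first check that

$$\gamma+\psi_k-\psi_{k-1}\ge-\psi_k' .\tag{A.4}$$

Put $d=k+\sqrt{v/\gamma}-s$. For $d\ge1$, both sides equal $2\gamma d$. For $0\le d<1$, the inequality reads $\gamma(1+d^2)\ge2\gamma d$. For $d<0$, the right side is zero.

We now show $D_k\le\psi_k$ by induction, starting from $D_0=0$. Initially $D_k(0)\le v\le\psi_k(0)$. Wherever $D_k>\psi_k$, we have

$$\Delta W-c=\gamma+D_k-D_{k-1}>\gamma+\psi_k-\psi_{k-1}\ge\gamma .$$

The leader then works, and $D_k'=-(\Delta W-c)\le\psi_k'$ by (A.4). Hence $D_k-\psi_k$ never becomes positive.

It follows that $D_k(s)=0$ for $s\ge k+\sqrt{v/\gamma}$, which proves (i). On that range $H=-D_k'=0$ almost everywhere. Since $H\ge\gamma a$, part (ii) follows. ∎

### A.5 Proof of Lemma 4

The decision rule follows from (5) and Definition 1. Log-concavity is part of the next lemma, which we also use later. Write

$$f_k=V_k',\qquad \sigma_k=v-kc,\qquad Q_k(t)=\int_{\{g_k<t\}}g_k .$$

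**Lemma A.1.** *Suppose $v>mc$ and $1\le k\le m$.*

*(i) The function $f_k$ is continuous on $[0,\infty)$ and log-concave, with integral $\sigma_k$. We have $f_1(s)=\sigma_1e^{-s}$. For $k\ge2$ there is $b_k>0$ such that $f_k=0$ on $[0,b_k]$ and*

$$f_k(s)=\int_{b_k}^se^{-(s-r)}f_{k-1}(r)\,dr\qquad(s\ge b_k).\tag{A.5}$$

*(ii) The ratio $\pi_k=f_k/(\sigma_1g_k)$ is nondecreasing and at most one. For $k<m$, we have $\pi_{k+1}\le\pi_k$.*

*(iii) For $k\ge2$,*

$$\max f_k\ge\sigma_k\max g_k,\qquad \int_{\{f_k<\gamma\}}f_k\le\sigma_kQ_k(\gamma/\sigma_k).$$

*Moreover, on $(0,\max g_k]$ the ratio $Q_k(t)/t$ is nondecreasing and at most $1/\max g_k$.*

*Proof.* (i) The case $k=1$ is immediate. For $k\ge2$, choose $b_k$ with $V_{k-1}(b_k)=c$. This is possible because $\sigma_{k-1}>c$. Define $f_k$ by (A.5), and let $V_k$ be its integral.

On $(b_k,\infty)$ we have $f_k'=f_{k-1}-f_k$, so $f_k=V_{k-1}-V_k-c$ there. Before $b_k$, we have $V_{k-1}-V_k-c\le0$. Hence $V_k$ is the unique solution of (5), and $f_k$ has integral $\sigma_{k-1}-c=\sigma_k$. Restriction to a half-line and convolution with the exponential density both preserve log-concavity.

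(ii) Iterating (A.5) gives

$$f_k(s)=\sigma_1e^{-s}\operatorname{Vol}\{0<r_1<\dots<r_{k-1}<s:\ r_i>b_{i+1}\text{ for all }i\}.$$

Thus $\pi_k(s)=\Pr(sZ_i>b_{i+1}\text{ for all }i)$, where $Z_1<\dots<Z_{k-1}$ are uniform order statistics on $[0,1]$. This probability is nondecreasing in $s$. Using this monotonicity in (A.5) gives

$$f_{k+1}(s)\le\sigma_1\pi_k(s)\int_0^se^{-(s-r)}g_k(r)\,dr=\sigma_1\pi_k(s)g_{k+1}(s).$$

(iii) For a log-concave probability density $h$ with distribution function $F$, put $I_h(p)=h(F^{-1}(p))$. This function is concave, because its derivative is $(\ln h)'$ evaluated at $F^{-1}(p)$. The inequality $I_h\ge I_g$ says that $h$ is smaller than $g$ in the dispersive order. We use the following theorem: this order is preserved when both distributions are convolved with the same log-concave density (Lewis and Thompson, 1981; Shaked and Shanthikumar, 2007, Section 3.B).

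Conditioning a random variable to exceed its $p_0$-quantile replaces $I_h(p)$ by

$$\frac{I_h(p_0+(1-p_0)p)}{1-p_0}\ge I_h(p).$$

The inequality follows from concavity and nonnegativity.

By (A.5), the density $f_k/\sigma_k$ arises from $f_{k-1}/\sigma_{k-1}$ by such a conditioning, followed by convolution with $g_1$. The density $g_k$ arises from $g_{k-1}$ by the convolution alone. Induction gives $I_{f_k/\sigma_k}\ge I_{g_k}$. Both displayed inequalities follow, since $\max h=\sup I_h$ and $\int_{\{h<t\}}h$ is the length of $\{p:I_h(p)<t\}$.

Finally, concavity of $I_{g_k}$ makes the length of $\{I_{g_k}\ge t\}$ concave in $t\in[0,\max g_k]$. Hence $Q_k$ is convex on that interval, with $Q_k(0)=0$ and $Q_k\le1$. This proves the last claim. ∎

When $\max f_k>\gamma$, log-concavity implies that $f_k=\gamma$ at no more than two points. The leader's choice at ties is then irrelevant.

### A.6 Proof of Proposition 2

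**Part (i).** The hypotheses give $\sigma_k/\gamma>m\ge\max\{6,k\}$ for all $k\le m$.

*Step 1: For $2\le k\le m$, we have $\max f_k>\gamma$ and*

$$V_k(\underline s_k)+\sigma_k-V_k(\bar s_k)=\int_{\{f_k<\gamma\}}f_k<k\gamma .\tag{A.6}$$

For $k\ge6$, Stirling's upper bound gives

$$\frac1{\max g_k}=\frac{(k-1)!\,e^{k-1}}{(k-1)^{k-1}}<e^{1/60}\sqrt{2\pi(k-1)}<k .$$

Thus $\gamma/\sigma_k<\max g_k$, and Lemma A.1(iii) gives both claims.

For $2\le k\le5$, the density $g_k$ exceeds $1/6$ at both ends of the interval listed below. By log-concavity, it exceeds $1/6$ throughout that interval.

| $k$ | Interval | Both endpoint values exceed | Integral of $g_k$ exceeds |
|---|---|---|---|
| 2 | $[1/4,\,5/2]$ | 0.19 | 0.68 |
| 3 | $[1,\,7/2]$ | 0.18 | 0.59 |
| 4 | $[2,\,4]$ | 0.18 | 0.42 |
| 5 | $[4,\,5]$ | 0.17 | 0.18 |

In each row the integral exceeds $1-k/6$, so $Q_k(1/6)<k/6$. Since $\gamma/\sigma_k<1/6<\max g_k$, Lemma A.1(iii) gives $\max f_k>\gamma$. It also bounds the integral in (A.6) by $6\gamma Q_k(1/6)<k\gamma$.

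*Step 2: $\bar s_{k-1}\le\bar s_k$ for $2\le k\le m$.*

At $\bar s_k$ we have $f_k=\gamma$ and $f_k'\le0$. Since $f_k'=f_{k-1}-f_k$, it follows that $f_{k-1}(\bar s_k)\le\gamma$.

The weights in (A.5) integrate to less than one, so $f_{k-1}(r)>\gamma$ for some $r<\bar s_k$. By log-concavity, $f_{k-1}<\gamma$ beyond $\bar s_k$.

*Step 3: The forecast error.*

Let $U_k(s)=U(k,\infty,s)$, and define

$$R_k=V_k-U_k,\qquad M_k=k\gamma-\sigma_k+V_k(\bar s_k).$$

We show by induction that $R_k\le M_k$ on $[0,\bar s_k]$, with strict inequality for $k\ge2$. For $k=1$ the window is $[0,\ln(\sigma_1/\gamma)]$, and $R_1=0=M_1$ on it.

Let $k\ge2$. The function $U_{k-1}$ is constant beyond $\bar s_{k-1}$. By the induction hypothesis and Step 2, every $s\le\bar s_k$ satisfies

$$
\begin{aligned}
R_{k-1}(s)&\le M_{k-1}+V_{k-1}(\bar s_k)-V_{k-1}(\bar s_{k-1})\\
&=(k-1)\gamma-\sigma_{k-1}+V_{k-1}(\bar s_k)=M_k .
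\end{aligned}
$$

The last equality uses $V_{k-1}(\bar s_k)=V_k(\bar s_k)+c+\gamma$.

On $[0,\underline s_k]$ we have $U_k=0$, so $R_k\le V_k(\underline s_k)<M_k$ by (A.6). On the window, $R_k'=R_{k-1}-R_k\le M_k-R_k$. Thus $e^s(M_k-R_k)$ is nondecreasing there and stays positive. This completes the induction.

*Step 4: Conclusion.*

For $s\ge T$, Lemma A.1(ii) gives $f_m(s)<v\,g_m(T)\le\gamma$, because $g_m$ decreases beyond $m-1$. Hence $T>\bar s_m$, and

$$U_m(T)=U_m(\bar s_m)>V_m(\bar s_m)-M_m=\sigma_m-m\gamma=v-\frac{mc}{\beta}.$$

**Part (ii).** For $m=2,3,4,5$, the quantity $m\max g_m$ is below $0.74$, $0.82$, $0.90$ and $0.98$, respectively. Fix $\gamma=1$ and choose $v$ with $m<v<1/\max g_m$. Choose $c>0$ so small that $v>m(c+1)$, and put $\beta=c/(c+1)$. Then $v>mc/\beta$, while $f_m\le v\max g_m<\gamma$. The naive leader never starts. ∎

### A.7 Proof of Proposition 3

Let $L=\lceil6\sqrt{m\ln m}\rceil$ and $\varepsilon=m^{-4}$. Take $m$ large, depending only on $(c,\beta,\nu)$.

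For $|\theta|\le1/2$ we have $e^{-\theta}/(1-\theta)\le e^{\theta^2}$. Chernoff's bound with $\theta=\pm L/(4m)$ gives

$$\Pr(|\Gamma_i-i|\ge L)\le2e^{-L^2/(8m)}\le\varepsilon\qquad(i\le2m).\tag{A.7}$$

The same holds for $\Gamma_i'$. Define

$$z=\min\{s,j\}-k,\qquad D=\big(v-kc/\hat\beta\big)^+-W\ge0 .$$

*Step 1: If $z\ge2L$, then $D\le2\varepsilon v$.*

For $k=0$ we have $D=0$. Otherwise, with probability at least $1-2\varepsilon$, both $\Gamma_k<k+L<s$ and $\Gamma_j'\ge\Gamma'_{k+2L}>k+L$. Now apply (3) and $W\ge0$.

*Step 2: At a nonterminal state with $k\ge j+2L$ and $s\ge j+L$, the chaser chooses $q=0$.*

Under $(a,0)$, the drift of $Y$ is $c+qY$. This is at most $c$ by Definition 1. Hence $Y$ is at least her payoff from never exiting.

If she never exits, she wins whenever $\Gamma_j'<j+L$ and $\Gamma_k>k-L$. Her expected cost is at most $cj\le cm$. Therefore $Y\ge v(1-2\varepsilon)-cm>0$, which forces $q=0$.

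*Step 3: If $z\le-4L$, then $W\le2m\varepsilon v$.*

It suffices to bound the leader's winning probability under $(\hat a,q)$ by $2m\varepsilon$. If $s\le k-L$, this follows from (A.7). Otherwise $j\le k-4L$ and $s>j+3L$.

Consider the event that $|\Gamma_i-i|<L$ and $|\Gamma'_i-i|<L$ for all $i\le m$. It has probability at least $1-2m\varepsilon$. Take any elapsed time $t$ before exit and before the contest ends. Let $i$ and $i'$ be the numbers of breakthroughs obtained by then by the leader and the chaser. On this event, $i<t+L$ and $t<i'+1+L$. Hence $i-i'\le2L$, and

$$k-i\ge(j-i')+2L,\qquad s-t\ge(j-i')+L .$$

By Step 2 the exit rate is zero at all such times. So, almost surely on this event, the chaser does not exit. The first inequality also shows that the leader always needs more than one further breakthrough. He therefore does not win.

Consequently, if $z\le-4L-1$, then $\Delta W\le W(k-1,j,s)\le2m\varepsilon v<c$. At such states $\hat a=a=0$ and $\omega=0$.

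*Step 4: The states with $z>2L+1$ contribute at most $2(m+1)\varepsilon v$ to (4).*

Under actual play, the drift of $D$ is at least $\omega$. Indeed, if $v\ge kc/\hat\beta$, the drift equals $a\hat\gamma+\omega$ by (A.3). If $v<kc/\hat\beta$, then (2) gives $\Delta W<c/\hat\beta$. In that case $a=\hat a=0$, and both the drift and $\omega$ vanish.

Divide play at the leader's breakthroughs and at the chaser's exit. This gives at most $m+1$ spells. Within each spell, $z$ is nonincreasing and its jumps have size at most one. The times at which $z>2L+1$ therefore form an initial segment of the spell.

A nonempty such segment ends at a stopping time. At that time, after any jump, $z\ge2L$. By optional sampling and Step 1, the expected integral of $\omega$ over the segment is at most $2\varepsilon v$. Summing over the spells proves the claim.

*Step 5: The states with $z\in B:=[-4L-1,\,2L+1]$ contribute $O(\gamma L)$ to (4).*

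At such a state, either $s-k\in B$, or $j$ is finite and $j-k\in B$. Let $\zeta$ denote either $s-k$ or $j-k$, the latter considered only until exit. In both cases

$$d\zeta_t=-(1-a_t)\,dt+d\mathcal M_t .$$

In the first case, the martingale $\mathcal M$ is the leader's compensated breakthrough count. In the second, it is the difference between the two contestants' compensated counts, stopped at exit.

Let $\tau$ be the first time that $\zeta\in B$. At any later time $t$ with $\zeta_t\in B$,

$$\int_\tau^t(1-a_u)\,du\le6L+2+\sup_{u\ge\tau}|\mathcal M_u-\mathcal M_\tau| .$$

After $\tau$, the martingale has at most $3m$ jumps, each of size one. In the second case this holds because $j\le m+2L+1\le 2m$ at $\tau$. By Doob's inequality, the supremum has expectation at most $2\sqrt{3m}$.

Since $\omega\le\gamma(1-a)$, the two choices of $\zeta$ together contribute at most $2\gamma(6L+2+2\sqrt{3m})$.

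*Step 6: Conclusion.*

Lemma 3 and Steps 3–5 give, from any state,

$$0\le W-U\le2\gamma\big(6L+2+2\sqrt{3m}\big)+2(m+1)\varepsilon v .$$

This proves (i). Under Assumption 2, the initial state has $z\ge2L$. Part (ii) then follows from (i), Step 1 and (2), after enlarging $C$. ∎

### A.8 Proofs of Corollaries 1 and 2

For a naive leader, Proposition 3 gives $\Lambda\le C\sqrt{m\ln m}$. For any leader, $U\le W$ and (2) give $\Lambda\ge m\min\{\hat\gamma,\nu-c\}$. Corollary 1 follows from (A.2).

For Corollary 2, let the chaser deviate to never exiting. As in Step 2 of Appendix A.7, this earns her at most $Y$. Under $(a,0)$, the drift of $W$ is

$$ca-\omega-q\,[W(k,\infty,s)-W(k,j,s)]\le ca,$$

by Lemmas 2 and 3. The leader's payoff under the deviation is therefore at most $W(m,n,T)\le v-mc-m\hat\gamma$. By (A.2), he fails to win with probability at least $m\hat\gamma/v$.

Whenever he fails to win and $\Gamma_n'\le T$, the chaser wins. Her expected cost is at most $nc$, and the bound follows. ∎

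### A.9 Proof of Proposition 4

Fix $\eta\in(0,1)$. Put $k_0=\lceil\eta m\rceil$ and $d=\sqrt m\,(\ln m)^{1/4}$.

*Step 1: The location of the windows.*

Let $\kappa=1-c/\nu$ and $K=\sqrt{2/\kappa}$. By Lemma A.1, for every $s$,

$$\kappa\le\frac{\sigma_k}{\sigma_1}=\int\pi_kg_k\le\pi_k(s)+\Pr(\Gamma_k>s).$$

Chebyshev's inequality then gives $\kappa/2\le\pi_k(s)\le1$ for $s\ge k+K\sqrt k$.

Uniformly for $k_0\le k\le m$ and $K\le u\le2\sqrt{\ln m}$, Stirling's formula gives

$$g_k(k+u\sqrt k)=(1+o(1))\frac{e^{-u^2/2}}{\sqrt{2\pi k}} .$$

Hence $f_k(k+u\sqrt k)=\Theta(\sqrt m\,e^{-u^2/2})$ on this range. For large $m$, this exceeds $\gamma$ at $u=K$ and is below $\gamma$ at $u=2\sqrt{\ln m}$. At the crossing, $u^2=\ln m+O(1)$. Therefore, uniformly for $k_0\le k\le m$,

$$\underline s_k\le k+K\sqrt k,\qquad \bar s_k=k+(1+o(1))\sqrt{k\ln m}.\tag{A.8}$$

In particular $T>\bar s_m$, which proves (i).

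Lemma A.1(iii) gives $\sigma_m-V_m(\bar s_m)\le\gamma/\max g_m=O(\sqrt m)$. Since $U_m(T)=U_m(\bar s_m)$, Lemma 3 yields

$$\Lambda=O(\sqrt m)+\mathbb E\int\omega_t\,dt,\tag{A.9}$$

where play now starts with remaining time $\bar s_m$.

*Step 2: The upper bound.*

Let $\tau$ be the first time at which cumulative idle time reaches $\bar s_m-m+d$. The integral of $\omega$ before $\tau$ is at most

$$\gamma(\bar s_m-m+d)=(1+o(1))\,\gamma\sqrt{m\ln m}.$$

If $\tau$ occurs before the contest ends, then either the leader fails or $\Gamma_m\le m-d$. Both events have probability $o(1)$, by Corollary 1(i) and Chebyshev's inequality.

Conditional on the history at $\tau$, the expected remaining integral is $W-U$. This is $O(\sqrt{m\ln m})$ by Proposition 3(i). Hence $\Lambda\le(1+o(1))\gamma\sqrt{m\ln m}$.

*Step 3: The lower bound.*

Let $\xi_k$ be the working time required by the stage with $k$ breakthroughs left. By Kolmogorov's inequality, with probability $1-o(1)$,

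$$\Big|\sum_{i=k}^l(\xi_i-1)\Big|\le d\qquad\text{for all }1\le k\le l\le m .$$

We argue on this event. Define $t_m=\bar s_m$ and $t_{k-1}=\min\{\bar s_{k-1},\,t_k-\xi_k\}$. For $k\ge k_0$ and large $m$, (A.8) gives

$$t_k-\xi_k=\min_{k\le l\le m}\Big(\bar s_l-\sum_{i=k}^l\xi_i\Big)\ge k-1-d+\min_{k\le l\le m}(\bar s_l-l)>\underline s_k .$$

Thus the leader abandons none of these stages, and he begins stage $k$ with remaining time $t_k$. His total idle time in stages $m-1,\dots,k_0$ is

$$t_m-t_{k_0}-\sum_{i=k_0+1}^m\xi_i\ \ge\ (\bar s_m-m)-(\bar s_{k_0}-k_0)-d=(1-\sqrt\eta-o(1))\sqrt{m\ln m}.$$

While he idles in such a stage $k$, the remaining time $s$ lies in $[\bar s_k,\bar s_{k+1}]$. The function $f_k$ decreases on this interval. Lemma A.1(ii) and the identity $g_{k+1}(s)=s\,g_k(s)/k$ then give

$$\omega=f_k(s)\ge f_k(\bar s_{k+1})\ge\frac{k}{\bar s_{k+1}}f_{k+1}(\bar s_{k+1})=(1-o(1))\gamma .$$

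Since $\omega\ge0$ everywhere, (A.9) gives $\Lambda\ge(1-\sqrt\eta-o(1))\gamma\sqrt{m\ln m}$. Letting $\eta\downarrow0$ proves (ii). Part (iii) follows from (A.2). ∎

### A.10 Proof of Proposition 5

**Part (i).** The naive leader's perceived payoff solves

$$\partial_sW=(\Delta W-c)^++\mu\,[W(k,j-1,s)-W(k,j,s)].$$

It is the optimal value of a time-consistent agent facing this rival. That agent can always ignore extra time, so $W$ is nondecreasing in $s$. It also lies in $[0,v]$, and hence converges as $s\to\infty$.

The right-hand side therefore converges as well. Its limit must be zero, because $W$ is bounded. It follows that

$$\lim_{s\to\infty}(\Delta W-c)^+\le\mu v<\gamma$$

for each of the finitely many pairs $(k,j)$. So there is $s^*$, independent of $T$, such that the leader shirks whenever $s>s^*$. The probability that he ever works is at most $\Pr(\Gamma_n'/\mu\ge T-s^*)$, which tends to zero.

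**Part (ii).** The proof of (3) applies with $\Gamma_n'/\mu\ge\Gamma_n'$ as the rival's finishing time. For a sophisticated leader, $U=W$. ∎
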